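# Limits of Hybrid Quantile Regression for GARCH Models near the Zero Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid estimator of Zheng, Zhu, Li and Xiao makes quantile regression for GARCH models linear by taking signed squares of the data. Its theory concerns a fixed quantile level. This paper determines how far that theory can be made uniform on compact sets of levels. We consider identified stationary models with positive coefficients, whose innovations have a bounded, continuous, positive density and slightly more than four moments. Let $\tau_0$ be the level at which the innovation quantile is zero. Along levels $\tau_n\to\tau_0$, the forecast has its usual limit if and only if $\sqrt n|\tau_n-\tau_0|\to\infty$. Inside the remaining window, its asymptotic risk is strictly larger in every model, and we bound this risk sharply up to a constant factor. Two examples show that, along levels in the window, the percentile bootstrap interval can have limiting coverage arbitrarily close to zero. The first allows any coefficient vector with finite variance and uses specially chosen normal mixture innovations. The second allows any admissible innovation law, including the Gaussian, and uses an ARCH model of high order and infinite variance. A linear quantile regression without the transformation has the same first-order behavior outside the window, and its coverage is asymptotically correct uniformly on compact sets of levels.

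## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is a standard tool for forecasting the distribution of asset returns, and its results are often reported over a whole range of levels. Consider Bollerslev's (1986) GARCH$(p,q)$ model,
$$
x_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\alpha_0+\sum_{i=1}^q\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j}, \tag{1.1}
$$
with i.i.d. innovations $\eta_t$. The $\tau$th conditional quantile of $x_t$ is $\mu_\tau\sqrt{h_t}$, where $\mu_\tau$ is the $\tau$th quantile of $\eta_t$. Fitting this function directly is a non-convex problem. Zheng, Zhu, Li and Xiao (2018) avoided the problem by using
$$
T(x)=x^2\operatorname{sgn}(x),\qquad S(x)=T^{-1}(x)=\sqrt{|x|}\operatorname{sgn}(x).
$$
Their hybrid method estimates $h_t$ by quasi-maximum likelihood, runs a linear quantile regression of $T(x_t)$, and maps the fit back by $S$. They proved asymptotic normality and the validity of a mixed bootstrap. Wang, Zhu, Li and Li (2022) extended the estimator to asymmetric power models and to non-stationary data.

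These results concern a fixed level at which the density of $T(\eta_t)$ is finite. If $\eta_t$ has a positive continuous density, then $T(\eta_t)$ has a density with a pole at zero. The level $\tau_0=P(\eta_t\le0)$ is therefore excluded. For symmetric innovations it is the median.

This level is known to be difficult for other estimators. Direct quantile regression loses identification there (Lee and Noh, 2013; Noh and Lee, 2016), and Zhu and Li (2022, Remark 6) leave estimation near it as an open problem for quantile double autoregression. The hybrid regression remains identified at $\tau_0$, and Zheng et al. (2018, Section 3) propose their percentile interval whether or not $\mu_\tau$ vanishes. One might therefore hope to improve their theorems to hold uniformly in $\tau$.

We show that this improvement is possible outside a window of width of order $n^{-1/2}$ around $\tau_0$, and impossible inside it. Our main result is that the failure can be almost complete. For each $\varepsilon>0$ there is a single GARCH process such that, for all large $n$, the nominal 95% interval has coverage below $\varepsilon$ at some level near $\tau_0$. With suitable innovations this happens for $h_t=0.1+0.15x_{t-1}^2+0.8h_{t-1}$. With standard normal innovations it happens for
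$$
h_t=1+q^{-3}(x_{t-1}^2+\dots+x_{t-q+1}^2)+\frac{\pi}{2}x_{t-q}^2
$$
when $q$ is large. We also bound the loss of efficiency in the window, and show that both defects disappear when the transformation is replaced by a standardization.

The closest earlier work concerns linear regression with a singular error density. Knight (1998) derived non-normal limits in that setting, and our limit at $\tau_0$ itself is a GARCH version of his. El Bantli (2004) showed that the bootstrap is inconsistent for such limits. Inconsistency alone does not decide coverage here. With one constant regressor, for example, $T$ has no effect on the percentile interval for the original quantile. Our examples need several regressors and levels that drift towards $\tau_0$. The use of drifting sequences to study coverage follows Andrews and Guggenberger (2010). The second example accumulates a curvature bias of the kind studied by Box (1971) over many parameters, as in Neyman and Scott (1948).

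Section 2 derives the limit theory and the risk bounds. Section 3 gives the two examples, Section 4 treats the untransformed regression, and Section 5 concludes. Proofs are in the appendix. We write $P^*$ for probability conditional on the process, while $o_p$, $O_p$ and $\to_d$ refer to all sources of randomness jointly.

## 2 The Hybrid Estimator near the Zero Quantile

### 2.1 The Procedure and Its Limit

Let $q\ge1$, $p\ge0$ and $d=p+q+1$. Denote the true coefficient vector by $\theta_0$, so that $h_t=\theta_0'z_t$ with
$$
z_t=(1,x_{t-1}^2,\dots,x_{t-q}^2,h_{t-1},\dots,h_{t-p})'.
$$
Let $h_t(\theta)$ and $z_t(\theta)$ be computed from the infinite past with coefficients $\theta$. A tilde marks their feasible versions, started from the sample mean of $x_t^2$. Put $\psi_\tau(x)=\tau-I(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. The target is $Q_n(\tau)=\mu_\tau\sqrt{h_{n+1}}$, and the procedure of Zheng et al. (2018) is as follows.

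- *Step 1.* Compute the Gaussian quasi-maximum likelihood estimator $\tilde\theta_n$ over a set $\Theta$. Put $\tilde h_t=\tilde h_t(\tilde\theta_n)$ and $\tilde z_t=\tilde z_t(\tilde\theta_n)$.
- *Step 2.* Let $\hat\theta_{\tau n}$ minimize $\sum_{t=1}^n\tilde h_t^{-1}\rho_\tau\{T(x_t)-\theta'\tilde z_t\}$ over $\mathbb R^d$. The forecast is $\hat Q_n(\tau)=S(\hat\theta_{\tau n}'\tilde z_{n+1})$.
- *Step 3.* Draw random weights $\omega_t$. With $\tilde D_t=\partial\log\tilde h_t(\tilde\theta_n)/\partial\theta$, put
$$
\tilde\theta_n^*=\tilde\theta_n+\Big(\sum_t\tilde D_t\tilde D_t'\Big)^{-1}\sum_t(\omega_t-1)\Big(\frac{x_t^2}{\tilde h_t}-1\Big)\tilde D_t.
$$
Repeat Step 2 with weights $\omega_t/\tilde h_t$ and regressors $\tilde z_t(\tilde\theta_n^*)$ to obtain $\hat Q_n^*(\tau)$.

Fix $a\in(0,1)$. The percentile interval is the closed interval between the $a/2$ and $1-a/2$ quantiles of $\hat Q_n^*(\tau)$ under $P^*$. Let $C_n(\tau)$ be the probability that it contains $Q_n(\tau)$.

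**Assumption 1.** The process is strictly stationary and ergodic. The set $\Theta\subset(0,\infty)^d$ is compact, $\sum_j\beta_j<1$ on $\Theta$, and $\theta_0$ is an interior point. At $\theta_0$, the polynomials $\sum_{i\ge1}\alpha_ix^i$ and $1-\sum_j\beta_jx^j$ are coprime.

**Assumption 2.** The innovation has mean zero, variance one, a finite moment of some order above four, and a bounded, continuous, positive density $g$.

**Assumption 3.** The weights are i.i.d., non-negative and independent of the process. They have mean one, variance one and a finite moment of some order above two.

Assumptions 1 and 3 and the moment conditions follow Zheng et al. (2018). We place the density condition on $\eta_t$ instead of $T(\eta_t)$, so that it covers all levels for normal and standardized $t_5$ innovations.

The vector $Z_t=z_t/h_t$ is bounded and satisfies $\theta_0'Z_t=1$. Define
$$
G_t=\frac1{h_t}\sum_{j=1}^p\beta_j\frac{\partial h_{t-j}(\theta_0)}{\partial\theta},\qquad \Omega=E(Z_tZ_t'),\qquad \Gamma=E(Z_tG_t').
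$$
Put $\sigma_\tau=\sqrt{\tau(1-\tau)}/g(\mu_\tau)$. For a sequence of levels $\tau_n$, define
$$
c_n=\frac{\sqrt n(\tau_n-\tau_0)}{\sqrt{\tau_0(1-\tau_0)}},\qquad e_n=\frac{\sqrt n\{\hat Q_n(\tau_n)-Q_n(\tau_n)\}}{\sigma_{\tau_n}\sqrt{h_{n+1}}}.
$$
Define $e_n^*$ in the same way with $\hat Q_n^*$ in place of $\hat Q_n$.

To describe the limit, let $Z$ be a copy of $Z_t$. Let $\mathcal L=\{u'Z:u\in\mathbb R^d\}$, which contains the constants, and let $\Pi$ be the $L^2$ projection onto $\mathcal L$. For each $v\in\mathcal L$ there is a unique function $F(v)$ of $Z$ such that
$$
T\{F(v)\}\in\mathcal L\quad\text{and}\quad\Pi F(v)=v; \tag{2.1}
$$
see Lemma A.1. For $N\sim N(0,I_d)$ independent of $Z$, put
$$
\xi=Z'\Omega^{-1/2}N,\qquad\phi_c=F(c+\xi)-c.
$$
Define $\xi^*$ from the same $Z$ and an independent copy of $N$. The operators $\Pi$ and $F$, the expectation $E_Z$ and the norms $\|\cdot\|_r$ act on $Z$, with the normal vectors held fixed.

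**Theorem 1.** *Let Assumptions 1–3 hold and $\tau_n\to\tau\in(0,1)$.*

*(i) If $c_n\to c\in\mathbb R$, then*
$$
(e_n,e_n^*,Z_{n+1})\to_d\big(\phi_c,\ F(c+\xi+\xi^*)-c,\ Z\big).
$$

*(ii) If $|c_n|\to\infty$, then $C_n(\tau_n)\to1-a$ and*
$$
e_n=Z_{n+1}'\Omega^{-1}W_n+\frac{\mu_\tau}{2\sigma_\tau}(G_{n+1}-\Gamma'\Omega^{-1}Z_{n+1})'\sqrt n(\tilde\theta_n-\theta_0)+o_p(1), \tag{2.2}
$$
*where $W_n=\{n\tau(1-\tau)\}^{-1/2}\sum_tZ_t\psi_\tau(\eta_t-\mu_\tau)$. In particular, $e_n\to_d\xi$ if $\tau=\tau_0$.*

For a fixed level other than $\tau_0$, (2.2) is the representation of Zheng et al. (2018).

### 2.2 Bounds for the Forecast Risk

The regular limit has risk $E\xi^2=d$. Let $R(c)=E\phi_c^2$ be the risk in the window, and let $k=Z'\Omega^{-1}Z$ be the leverage. Note that $\|k\|_1=d$.

**Theorem 2.** *(i) Under Assumptions 1 and 2, for every $c\in\mathbb R$,*
$$
d<R(c)\le11\|k\|_{3/2}.
$$

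*(ii) Fix positive coefficients that satisfy the coprimality condition and $\sum_{i\ge1}\alpha_i+\sum_j\beta_j<1$. There are a constant $C$ and a sequence of innovation laws, each a symmetric finite normal mixture satisfying Assumption 2, along which $R(0)\to\infty$ and $R(0)\ge\|k\|_{3/2}/C$.*

*(iii) Let $h_t=1+\alpha_1x_{t-1}^2$, with standardized Student's $t_\nu$ innovations and $4<\nu\le5$. Then $\liminf_{\alpha_1\downarrow0}R(0)\ge C^{-1}/(\nu-4)$ for an absolute constant $C$.*

Thus the worst-case risk is governed by the $L^{3/2}$ norm of the leverage instead of its mean. Parts (ii) and (iii) concern the fixed level $\tau=1/2$.

**Corollary 1.** *Let Assumptions 1–3 hold. If $\tau_n\to\tau_0$, then $e_n\to_d\xi$ if and only if $\sqrt n|\tau_n-\tau_0|\to\infty$. Moreover, for any compact $\mathcal T\subset(0,1)$ and any $K_n\to\infty$, $C_n(\tau)\to1-a$ uniformly over $\tau\in\mathcal T$ with $\sqrt n|\tau-\tau_0|\ge K_n$.*

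## 3 Coverage of the Mixed Bootstrapping Procedure

The next theorem shows that the window cannot be removed from the coverage statement in Corollary 1. It is not enough to restrict the coefficients to a usual finite-variance set, or to restrict the innovation law.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and let Assumption 3 hold. In each of the cases below there are a model satisfying Assumptions 1 and 2 and a number $c>1/\varepsilon$ such that, along $\tau_n=\tau_0+c\sqrt{\tau_0(1-\tau_0)/n}$,*
$$
\limsup_{n\to\infty}C_n(\tau_n)<\varepsilon\qquad\text{and}\qquad\liminf_{n\to\infty}P(|e_n|>1/\varepsilon)>1-\varepsilon.
$$

*(i) The coefficients are any given vector as in Theorem 2(ii). The innovation law is a suitable symmetric finite normal mixture.*

*(ii) The innovation law is any given law satisfying Assumption 2. The model is*
$$
h_t=1+q^{-3}\sum_{i=1}^{q-1}x_{t-i}^2+(E|\eta_t|)^{-2}x_{t-q}^2 \tag{3.1}
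$$
*for any sufficiently large $q$, and $c=q^{7/8}$.*

Here $\Theta$ is any parameter set allowed by Assumption 1. The model is correctly specified and does not change with $n$. Each level $\tau_n$ differs from $\tau_0$, so the interval would be asymptotically valid at that level if it were held fixed.

Both examples exploit the curvature of $S$. Equation (2.1) forces the average error $E_Z\phi_c$ to be standard normal. In the examples, rare values of the regressors make a large contribution to this average. The fit compensates by shifting the forecast at ordinary values by many standard errors. The bootstrap forecasts are shifted in the same direction, so nearly all of them lie on one side of the target.

The two examples are extreme in different ways. In (i), the innovations are concentrated near $\pm1$. In (ii), the process has high order and infinite variance, which Assumption 1 permits.

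## 4 A Quantile Regression without the Transformation

The conditional quantile can also be written as $\mu_\tau\theta_0'z_t/\sqrt{h_t}$. This suggests a second way to use the initial estimates.

- *Step 2′.* Let $\bar\theta_{\tau n}$ minimize $\sum_t\rho_\tau(x_t/\tilde h_t^{1/2}-\theta'\tilde z_t/\tilde h_t)$. The forecast is $\bar\theta_{\tau n}'\tilde z_{n+1}/\tilde h_{n+1}^{1/2}$.
- *Step 3′.* Repeat Step 2′ with weights $\omega_t$, using $\tilde\theta_n^*$ in both $\tilde h_t$ and $\tilde z_t$.

This is the familiar Gauss–Newton linearization, applied to the square root. With a constant as the only regressor it would be filtered historical simulation (Barone-Adesi, Giannopoulos and Vosper, 1999). It solves a linear program of the same size as Step 2. Let $\bar e_n$ and $\bar C_n$ be its standardized error and coverage probability.

**Theorem 4.** *Under Assumptions 1–3, $\bar e_n$ satisfies (2.2) along every sequence $\tau_n\to\tau\in(0,1)$. For every compact $\mathcal T\subset(0,1)$,*
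$$
\sup_{\tau\in\mathcal T}|\bar C_n(\tau)-(1-a)|\to0.
$$

Outside the window the two forecasts agree to first order. Inside it, the untransformed forecast has asymptotic risk $d<R(c)$.

## 5 Conclusion and Discussion

The theory of hybrid quantile regression extends to levels approaching $\tau_0$ exactly when they do so more slowly than $n^{-1/2}$. Closer to $\tau_0$, the efficiency and the bootstrap coverage can both be arbitrarily poor. Theorem 4 shows that these losses come from the transformation and are not intrinsic to the GARCH model.

The results do not contradict the fixed-level theorems of Zheng et al. (2018), and they leave the usual Value-at-Risk levels unaffected. The examples are asymptotic and may need very large samples. We have not measured the distortion in typical fitted models. In particular, the worst limiting coverage over Gaussian GARCH$(1,1)$ models remains unknown.

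## Appendix: Technical Details

We write $C$ for a generic positive constant. A *design* is a random vector $Z$ with a finite nonsingular second moment matrix $\Omega$, whose linear span contains the constants. The objects $F$, $\phi_c$, $k$ and $R(c)$ are defined for any design. The law of $\phi_c$ and the leverage are unchanged by nonsingular linear maps of $Z$. Put $\lambda_r=\min_{|u|=1}E|u'Z|^r$.

**Lemma A.1.** *(i) Equation (2.1) has a unique solution $F(v)=S(u'Z)$. The vector $u$ is continuous in $w=E_Z(Zv)$, and $F(sv)=sF(v)$ for real $s$. Moreover,*
$$
\lambda_{3/2}|u|^{1/2}\le|w|\le E|Z|^{3/2}\,|u|^{1/2},\qquad R(0)\ge\frac{\lambda_1\operatorname{tr}\Omega}{(E|Z|^{3/2})^2}. \tag{A.1}
$$

*(ii) If designs converge in $L^2$ to a design, the corresponding $\phi_c$, built from a common $N$, converge in probability.*

*(iii) Let $Z$ be bounded and let $\kappa$ be the norm of $\Pi$ on $L^\infty$. If $c>0$ and $4(1+\kappa)\|v\|_\infty\le c$, then $\phi=F(c+v)-c$ satisfies*
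$$
\|\phi\|_\infty\le2\|v\|_\infty,\qquad\phi=v+\frac{\Pi\phi^2-\phi^2}{2c}. \tag{A.2}
$$

*Proof.* (i) Equation (2.1) says that $E_Z\{ZS(u'Z)\}=w$. This is the first-order condition for minimizing the strictly convex, superlinear function $\frac23E|u'Z|^{3/2}-u'w$. Existence, uniqueness, continuity and homogeneity follow. The upper bound on $|w|$ is immediate, and the lower bound follows from $E_Z|u'Z|^{3/2}=u'w$.

For $v=c+\xi$ we have $w=cEZ+\Omega^{1/2}N$. If $c=0$, then
$$
E_Z\phi_0^2=E_Z|u'Z|\ge\lambda_1|u|\ge\lambda_1|w|^2/(E|Z|^{3/2})^2.
$$
Taking expectations proves the bound on $R(0)$.

(ii) For each $N$ the convex functions in (i) converge pointwise, and hence so do their minimizers.

(iii) The right-hand side of the equation in (A.2) maps the ball of radius $2\|v\|_\infty$ in $L^\infty$ into itself, with Lipschitz constant at most $1/2$. Its fixed point satisfies $c+\phi>0$, $\Pi\phi=v$ and $(c+\phi)^2=c^2+2cv+\Pi\phi^2\in\mathcal L$. By uniqueness, $c+\phi=F(c+v)$. ∎

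We use the following results of Francq and Zakoïan (2004) and Zheng et al. (2018, Lemmas A.1 and A.2 and the proof of Theorem 2).

- The variable $x_t$ has a finite moment of some positive order, and initial values are forgotten geometrically, uniformly on $\Theta$.
- For each $r$, the first two derivatives of $h_t(\theta)$, divided by $h_t$, have a supremum with finite $r$th moment over some neighborhood of $\theta_0$.
- With $D_t=Z_t+G_t$, the matrix $J=E(D_tD_t')$ is nonsingular, and
$$
\sqrt n(\vartheta-\theta_0)=n^{-1/2}\sum_t\omega_tJ^{-1}D_t(\eta_t^2-1)+o_p(1). \tag{A.3}
$$

In (A.3) and below, either $\vartheta=\tilde\theta_n$ and $\omega_t\equiv1$, or $\vartheta=\tilde\theta_n^*$ and $\omega_t$ are the bootstrap weights. The matrix $\Omega$ is nonsingular, because $u'z_t=0$ almost surely would imply $u'D_t=0$ by the recursion for $\partial h_t/\partial\theta$.

Let $A_t=h_t^{-1}\partial z_t(\theta_0)/\partial\theta'$, so that $G_t=A_t'\theta_0$. Since $h_t\ge\beta_jh_{t-j}$, the moment bounds give $\max_{t\le n+1}|A_t|=o_p(n^{1/8})$. Put $L_n=\lceil\log^2n\rceil$. The initial values are $O_p(n^C)$, so their effect after time $L_n$ is smaller than every power of $1/n$. Taylor expansion now gives, uniformly for bounded $v$ and $L_n<t\le n+1$,
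$$
\begin{aligned}
\tilde z_t(\theta_0+v/\sqrt n)/h_t&=Z_t+A_tv/\sqrt n+o_p(n^{-3/4}),\\
\tilde h_t(\theta_0+v/\sqrt n)/h_t&=1+D_t'v/\sqrt n+o_p(n^{-3/4}).
\end{aligned} \tag{A.4}
$$

**Lemma A.2.** *Let $\tau_n\to\tau\in(0,1)$ and $\mu_n=\mu_{\tau_n}$. Let $\tilde Z_t=\tilde z_t(\vartheta_1)/\tilde h_t(\vartheta_2)$, where $\vartheta_i=\theta_0+O_p(n^{-1/2})$. For $(u,v)$ in a compact set, let $\Delta_t$ be a continuous function of $(u,v,Z_t,G_t)$ with $|\Delta_t|\le C(1+|G_t|)$. Let $\Delta_{nt}$ be random functions with $\max_{L_n<t\le n}\sup_{u,v}|\Delta_{nt}-\Delta_t|=o_p(1)$. Then, uniformly in $(u,v)$,*
$$
\frac1{\sqrt n}\sum_t\omega_t\tilde Z_t\psi_{\tau_n}\Big(\eta_t-\mu_n-\frac{\Delta_{nt}}{\sqrt n}\Big)
=\frac1{\sqrt n}\sum_t\omega_tZ_t\psi_\tau(\eta_t-\mu_\tau)-g(\mu_\tau)E(Z_t\Delta_t)+o_p(1).
$$

*Proof.* The function $\tilde h_t(\theta)$ is a polynomial of degree at most $t$ with non-negative coefficients. Hence $\tilde h_t(\vartheta_1)/\tilde h_t(\vartheta_2)\to1$ in probability uniformly for $t\le L_n$, and $\max_{t\le L_n}|\tilde Z_t|=O_p(1)$. The first $L_n$ terms are therefore negligible.

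Put $I_t(s)=I(\eta_t<\mu_n+s/\sqrt n)-I(\eta_t<\mu_n)$. If $Y_t\ge0$ is a bounded function of $(Z_t,G_t)$ and $s_t$ is an integrable one, then
$$
n^{-1/2}\sum_t\omega_tY_tI_t(s_t)=g(\mu_\tau)E(Y_ts_t)+o_p(1). \tag{A.5}
$$
Indeed, the martingale part has variance $O(n^{-1/2})$ because $g$ is bounded. The compensator converges by dominated convergence and the ergodic theorem.

Given $\delta>0$, cover the compact set by finitely many pieces on which the expected oscillation of $\Delta_t$ is below $\delta$. With probability tending to one, $\Delta_{nt}$ lies between $\inf\Delta_t-\delta$ and $\sup\Delta_t+\delta$ on each piece. Since $I_t$ is nondecreasing, (A.5) holds uniformly with $\Delta_{nt}$ on the left and $\Delta_t$ on the right. The same brackets give $n^{-1/2}\sum_t\omega_t|I_t(\Delta_{nt})|=O_p(1)$ uniformly. Taking $Y_t$ to be the entries of $Z_t$ and using (A.4), we obtain
$$
n^{-1/2}\sum_t\omega_t\tilde Z_tI_t(\Delta_{nt})=g(\mu_\tau)E(Z_t\Delta_t)+o_p(1).
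$$

It remains to treat $n^{-1/2}\sum_t\omega_t\tilde Z_t\psi_{\tau_n}(\eta_t-\mu_n)$. By (A.4),
$$
\tilde Z_t-Z_t=A_t(\vartheta_1-\theta_0)-Z_tD_t'(\vartheta_2-\theta_0)+o_p(n^{-3/4}).
$$
The first two terms contribute $O_p(n^{-1/2})$, since the corresponding sums are square integrable martingales. Finally, replacing $(\tau_n,\mu_n)$ by $(\tau,\mu_\tau)$ changes the remaining normalized martingale by $o(1)$ in $L^2$. ∎

**Proof of Theorems 1 and 4.** Put $v=\sqrt n(\vartheta-\theta_0)$ and $m_n=\sqrt n\mu_n$. Since $\tau_n-\tau_0=\int_0^{\mu_n}g$, we have $m_n\to\sigma_{\tau_0}c$ in Theorem 1(i) and $|m_n|\to\infty$ in Theorem 1(ii). In each regression, write the fitted quantile of $x_t$ as $\sqrt{h_t}(\mu_n+\Delta_{nt}/\sqrt n)$. We introduce a local parameter $u$ and use (A.4) to find the uniform approximation $\Delta_t$.

(a) In Theorem 1(i), put $\theta=u/n$. Uniform continuity of $S$ gives
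$$
\Delta_t=S(u'Z_t)-\sigma_{\tau_0}c.
$$

(b) In Theorem 1(ii), put $\theta=T(\mu_n)(\theta_0+2u/m_n)$. Then $\theta'\tilde z_t(\vartheta)/h_t=T(\mu_n)(1+y_t)$, where $m_ny_t=2u'Z_t+\mu_nG_t'v+o_p(1)$ and $m_ny_t^2=o_p(1)$ uniformly. Thus
$$
\Delta_{nt}=u'Z_t+\mu_nG_t'v/2+o_p(1).
$$

(c) In Theorem 4, put $\theta=\mu_n(\theta_0+\vartheta)/2+u/\sqrt n$. Up to $o_p(n^{-1/2})$, the fitted quantile divided by $\sqrt{h_t}$ is
$$
\Big[\mu_n+\frac{u'Z_t+\mu_n(G_t+Z_t/2)'v}{\sqrt n}\Big]\Big[1-\frac{(Z_t+G_t)'v}{2\sqrt n}\Big].
$$
This gives the same expansion as in (b). In both (b) and (c) we apply Lemma A.2 with $\mu_nv$ as an additional bounded index, and then use $\mu_n\to\mu_\tau$.

Each objective is convex in $u$. After multiplication by a positive constant, it has a subgradient equal to minus the sum in Lemma A.2. Integrate that lemma along segments. Up to an additive constant and a locally uniform $o_p(1)$ term, the objective equals a fixed strictly convex, superlinear function plus a linear function with tight coefficients. The minimizers of the two functions therefore differ by $o_p(1)$, by the usual convexity argument (Hjort and Pollard, 1993).

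Write $W_n^\omega$ for $W_n$ with weights $\omega_t$. The approximating minimizer solves $E(Z_t\Delta_t)=\sigma_\tau W_n^\omega$, with $(u,v)$ held fixed in the expectation. In case (a) this reads
$$
S(u'Z)=\sigma_{\tau_0}F(c+Z'\Omega^{-1}W_n^\omega).
$$
In cases (b) and (c) it reads $u=\sigma_\tau\Omega^{-1}W_n^\omega-\mu_\tau\Omega^{-1}\Gamma v/2$. Substitution into $\Delta_{n,n+1}$ gives (2.2) and its bootstrap version.

Let $\zeta_t$ stack $Z_t\psi_\tau(\eta_t-\mu_\tau)/\sqrt{\tau(1-\tau)}$ and $J^{-1}D_t(\eta_t^2-1)$. Its covariance $\Sigma$ is nonsingular, because $\Omega$ and $J$ are nonsingular and the two functions of $\eta_t$ are linearly independent. Put
$$
\Xi_n=n^{-1/2}\sum_t\zeta_t,\qquad\Xi_n^*=n^{-1/2}\sum_t(\omega_t-1)\zeta_t.
$$
The martingale central limit theorem gives $\Xi_n\to_dN(0,\Sigma)$. The ergodic theorem and Lindeberg's theorem give the same limit for $\Xi_n^*$ under $P^*$, almost surely. Also, $(Z_{n+1},G_{n+1})$ is asymptotically independent of $\Xi_n$: it can be approximated in probability by a function of finitely many recent innovations, whose terms can be dropped from $\Xi_n$. Theorem 1(i) follows by continuous mapping.

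In cases (b) and (c), the bootstrap error is $\Lambda_n'(\Xi_n+\Xi_n^*)+o_p(1)$, where $\Lambda_n$ is a fixed function of $(Z_{n+1},G_{n+1})$ that never vanishes. The $P^*$-probabilities that this error is negative, and that it is non-positive, both equal
$$
\Phi\{-\Lambda_n'\Xi_n/(\Lambda_n'\Sigma\Lambda_n)^{1/2}\}+o_p(1),
$$
where $\Phi$ is the standard normal distribution function. This variable is asymptotically uniform, so the coverage tends to $1-a$. Uniformity in Theorem 4 follows by taking convergent subsequences of levels. ∎

**Lemma A.3.** *Fix coefficients as in Theorem 2(ii). There are geometrically decaying vectors $\pi_1,\pi_2,\dots$ spanning $\mathbb R^{d-1}$ with the following property. Let $V_t$ be i.i.d., symmetric, finitely supported and not identically zero, and put $X=\sum_{j\ge1}\pi_jV_{t-j}$. Then $(1,X')'$ is an $L^3$ limit of nonsingular linear images of GARCH designs with these coefficients and with standardized symmetric finite normal mixture innovations.*

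*Proof.* First let $\eta_t=\pm\sqrt{1+\delta V_t}$, with independent fair signs and small $\delta>0$. Put $\bar h=Eh_t$, which does not depend on $\delta$, and $H_t^\delta=(h_t-\bar h)/(\delta\bar h)$. Then
$$
H_t^\delta=\sum_{i=1}^q\alpha_i\{V_{t-i}+(1+\delta V_{t-i})H_{t-i}^\delta\}+\sum_{j=1}^p\beta_jH_{t-j}^\delta.
$$
For small $\delta$ this recursion is a uniform contraction. Its solution is bounded and converges uniformly to the solution $H_t$ for $\delta=0$. The vector with entries
$$
1,\qquad\frac{x_{t-i}^2-\bar h}{\delta h_t}\ \ (i\le q),\qquad\frac{h_{t-j}-\bar h}{\delta h_t}\ \ (j\le p)
$$
is a nonsingular linear image of $Z_t$. It converges uniformly to $(1,X')'$, where $X$ has entries $V_{t-i}+H_{t-i}$ and $H_{t-j}$. This defines the $\pi_j$.

Let $\mathcal A(x)=\sum_{i\ge1}\alpha_ix^i$ and $\mathcal B(x)=1-\sum_j\beta_jx^j$. The transfer functions of $H_t$ and $V_t+H_t$ are $\mathcal A/(\mathcal B-\mathcal A)$ and $\mathcal B/(\mathcal B-\mathcal A)$. A vector orthogonal to every $\pi_j$ gives polynomials with $P_1\mathcal B+P_2\mathcal A=0$, $\deg P_1<q$ and $\deg P_2<p$. Coprimality forces $P_2=P_1=0$. Thus the $\pi_j$ span.

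Now fix $\delta$, add independent $N(0,s^2)$ noise to each $\eta_t$, and restandardize. Mark the resulting process by $s$. Then
$$
\Big(1-\sum_{i\ge1}\alpha_i-\sum_j\beta_j\Big)E|h_t^{(s)}-h_t|\le\bar h\,E|(\eta_t^{(s)})^2-\eta_t^2|\to0\quad\text{as }s\to0.
$$
The designs are uniformly bounded, so they converge in $L^3$. A diagonal choice of $s$ and $\delta$ completes the proof. ∎

We apply Lemma A.3 with
$$
P(|V_t|=1)=\epsilon,\qquad P(|V_t|=M)=M^{-3/2},\qquad V_t=0\text{ otherwise}, \tag{A.6}
$$
where $0<\epsilon\le1/2$ and $M\ge2$. Then $1\le E|V_t|^{3/2}\le2$ and $EV_t^2=\epsilon+M^{1/2}$. For $r\ge1$, symmetry and Jensen's inequality give
$$
E|u_0+s'X|^r\ge\max\big\{|u_0|^r,\ \max_j|s'\pi_j|^rE|V_t|^r\big\}.
$$
Together with Minkowski's inequality, this shows that $Z=(1,X')'$ satisfies
$$
\lambda_{3/2}\ge1/C,\qquad\lambda_1\ge\epsilon/C,\qquad E|Z|^{3/2}\le C, \tag{A.7}
$$
where $C$ depends only on $\theta_0$. Also $\Omega=\operatorname{diag}(1,EV_t^2\,\Sigma_0)$, where $\Sigma_0=\sum_j\pi_j\pi_j'$ is nonsingular.

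**Proof of Theorem 2.** (i) Since $\Pi\phi_c=\xi$, we have $\|\phi_c\|_2^2\ge\|\xi\|_2^2=|N|^2$, with equality only if $F=F(c+\xi)\in\mathcal L$. In that case $F=u_1'Z$ and $T(F)=u_2'Z$, so
$$
(u_1'z_t)^4=h_t^2(u_2'z_t)^2\quad\text{almost surely}.
$$
Given the innovations up to time $t-2$, the only free entry of $z_t$ is $y=x_{t-1}^2$, which has support $[0,\infty)$. The display is therefore a polynomial identity in $y$. The affine function $u_1'z_t$ must vanish at the root of $h_t$, so it equals $h_t$ times the nonrandom ratio of their slopes. Hence $F$ is constant, and so is $\xi$. This event has probability zero because $d\ge2$. Thus $R(c)>d$.

For the upper bound, write $\phi=\phi_c$ and $T(c+\phi)-T(c)=\chi\phi$, with $\chi=2|c|$ where $\phi=0$. The difference quotient of $T$ between $x$ and $y$ lies between $(|x|+|y|)/2$ and $|x|+|y|$. Hence
$$
(|c|+|\phi|)/4\le\chi\le2(|c|+|\phi|).
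$$
Since $\chi\phi\in\mathcal L$, we have $E_Z(\chi\phi^2)=E_Z(\chi\phi\xi)$. The Cauchy–Schwarz inequality gives $E_Z(\chi\phi^2)\le E_Z(\chi\xi^2)$. By Hölder's inequality,
$$
(|c|+\|\phi\|_3)\|\phi\|_2^2\le E_Z\{(|c|+|\phi|)\phi^2\}\le8(|c|+\|\phi\|_3)\|\xi\|_3^2.
$$
Therefore
$$
R(c)\le8(E|\xi|^3)^{2/3}=8(8/\pi)^{1/3}\|k\|_{3/2}\le11\|k\|_{3/2}.
$$

(ii) Take $\epsilon=1/2$ and $M\to\infty$ in (A.6). By (A.1) and (A.7), $R(0)\ge M^{1/2}/C$. On the other hand,
$$
\|k\|_{3/2}\le1+C\|V_t\|_3^2/EV_t^2\le CM^{1/2}.
$$
Lemmas A.1(ii) and A.3 and Fatou's lemma transfer both bounds to GARCH designs.

(iii) The design spans the same space as $(1,x_{t-1}^2/h_t)'$. As $\alpha_1\downarrow0$, this vector converges in $L^2$ to $(1,\eta_{t-1}^2)'$. Here we use dominated convergence: $x_{t-1}^2$ increases with $\alpha_1$ and is square integrable when $\alpha_1^2E\eta_t^4<1$. For the limit design, $\lambda_1$ is bounded below and $E|Z|^{3/2}$ is bounded above, by continuity on $\nu\in[4,5]$. Also $\operatorname{tr}\Omega=1+3(\nu-2)/(\nu-4)$. Apply (A.1), Lemma A.1(ii) and Fatou's lemma. ∎

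**Proof of Corollary 1.** If $c_n$ has a finite limit point $c$, then a subsequence of $e_n$ converges in law to $\phi_c$, and $E\phi_c^2>E\xi^2$. The other assertions follow from Theorem 1(ii) by taking subsequences. ∎

**Proof of Theorem 3.** In each case we construct a sequence of models, numbers $\bar c\to\infty$, and functions $l=l(Z)\in\mathcal L$ not depending on $N$, such that
$$
\operatorname{sgn}(l)\,\phi_c\to+\infty\quad\text{in probability, for }c=\bar c\text{ and }c=\bar c/\sqrt2. \tag{A.8}
$$
To see that this suffices, fix one of the models and let $c_n=\bar c$. If the interval covers the target, then $P^*\{l(Z_{n+1})e_n^*\le0\}\ge a/2$. By homogeneity, $F(\bar c+\xi+\xi^*)-\bar c$ has the same law as $\sqrt2\phi_{\bar c/\sqrt2}$, jointly with $Z$. Markov's inequality and Theorem 1(i) give
$$
\limsup_nC_n(\tau_n)\le\frac2aP(l\phi_{\bar c/\sqrt2}\le0),\qquad
\liminf_nP(|e_n|>1/\varepsilon)\ge P(|\phi_{\bar c}|>1/\varepsilon).
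$$
Every model sufficiently far along the sequence then has the required properties.

*Case (i).* By Lemmas A.1(ii) and A.3, it suffices to prove (A.8) with $l=1$ for the designs given by (A.6). Let $\epsilon\to0$, $M=\epsilon^{-12}$ and $\bar c=\epsilon^{-2}$. Write $F(c+\xi)=S(u_0+s'X)$, $u=(u_0,s')'$ and $N=(N_0,N_1')'$. The vector $w$ of Lemma A.1 has blocks $c+N_0$ and $(EV_t^2)^{1/2}\Sigma_0^{1/2}N_1$. By (A.1) and (A.7), with probability tending to one,
$$
c+N_0>0\quad\text{and}\quad\epsilon^{-5}\le|u|\le\epsilon^{-7}.
$$

We work on this event. Since $X$ is symmetric, the equation for the first block is
$$
c+N_0=E_Z\,m(s'X),\qquad m(y)=\{S(u_0+y)+S(u_0-y)\}/2.
$$
If $u_0\le0$ then $m\le0$, so we must have $u_0>0$. Direct calculation gives $m(y)\le\sqrt{u_0}$ for all $y$, and $m(y)\le\sqrt{u_0/2}$ for $|y|\ge u_0$.

If $u_0\ge4c^2$, then $\sqrt{u_0}-c\ge c$. Otherwise $|s|\ge\epsilon^{-5}/2$ for small $\epsilon$, so $|s'\pi_j|\ge u_0$ for some $j$. When $V_{t-j}\ne0$, at least one of its two signs gives $|s'X|\ge u_0$. The latter event thus has probability at least $\epsilon/2$, and
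$$
c+N_0\le\sqrt{u_0}\,\{1-(1-2^{-1/2})\epsilon/2\}\le\sqrt{u_0}\,(1-\epsilon/7).
$$
Since $c\epsilon\to\infty$, both alternatives give $\sqrt{u_0}-c\to+\infty$ in probability.

Let $L=\lceil\epsilon^{-1/2}\rceil$. With probability tending to one, $V_{t-1}=\dots=V_{t-L}=0$. Then $|s'X|\le C\epsilon^{-19}\varrho^L\to0$ for some fixed $\varrho<1$. By uniform continuity of $S$, we get $\phi_c=\sqrt{u_0}-c+o_p(1)$. This proves (A.8).

*Case (ii).* Let $q\to\infty$ and $\bar c=q^{7/8}$. Write $x\lesssim y$ if, for every $\gamma>0$, $x\le q^\gamma y$ for all large $q$. All bounds below are uniform in $1\le i<q$. Define
$$
Y_i=q^{-3}x_{t-i}^2,\qquad U_i=Y_i/h_t,\qquad m_{ij}=EU_i^j,\qquad B=(1,1/h_t)'.
$$
The entries of $B$ and $U_1,\dots,U_{q-1}$ span $\mathcal L$, and $\sum_iU_i\le1$.

*Step 1: moments of the design.* We show that
$$
m_{i1}\lesssim q^{-3/2},\qquad m_{i2}\gtrsim q^{-3/2},\qquad\sum_{j\ne i}E(U_iU_j)\lesssim q^{-2},\qquad\frac{m_{i1}m_{i3}}{m_{i2}^2}-1\gtrsim1. \tag{A.9}
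$$

Iterating (3.1) expresses $h_t$ as a sum over finite paths $t=t_0>t_1>\dots>t_m$ with steps of length at most $q$. A path has weight $\prod_{j=1}^m\alpha_{t_{j-1}-t_j}\eta_{t_j}^2$, and the path with no steps has weight one.

Fix $r\in(1/3,1/2)$. The $r$th moment of a weight factorizes over the steps. A step of length $q$ contributes $E(\alpha_q\eta_t^2)^r$, which is below one by Jensen's inequality because $E(\alpha_q\eta_t^2)^{1/2}=1$. Each shorter step contributes at most $q^{-3r}$. For large $q$, the sum of these factors is at most a constant below one. Subadditivity of $x^r$ gives $Eh_t^r\le C$, where $C$ may depend on $r$. In particular, the series defines a strictly stationary ergodic solution.

Let $h_t^0$ be the sum over paths whose steps all have length $q$, and put $Y_i^0=q^{-3}\eta_{t-i}^2h_{t-i}^0$. Let $\mathcal C$ be the residue class of $t-i$ modulo $q$. For $s\notin\mathcal C$, write $h_s=h_s^-+h_s^+$, where $h_s^-$ sums over the paths that avoid $\mathcal C$. Then $Y_i^0$ is independent of all the variables $(\eta_s,h_s^-)$ with $s\notin\mathcal C$.

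From a point outside $\mathcal C$, exactly one step enters $\mathcal C$, and it is shorter than $q$. Splitting paths at their first short step, or at their first entry into $\mathcal C$, gives
$$
E(h_t-h_t^0)^r\le Cq^{1-3r},\qquad E(h_s^+)^r\le Cq^{-3r}. \tag{A.10}
$$

Now $m_{i1}\le EY_i^r\le Cq^{-3r}$. Write $\sum_{j\ne i}Y_j=Y^-+Y^+$ according to the decomposition of each $h_{t-j}$. Since $U_i$ and $\sum_{j\ne i}U_j$ are at most one,
$$
U_i\sum_{j\ne i}U_j\le(Y_i-Y_i^0)^r+(Y_i^0)^r(Y^-)^r+(Y^+)^r.
$$
By (A.10) and independence, each term has expectation at most $Cq^{1-6r}$. Taking $r$ close to $1/2$ proves the first and third bounds in (A.9).

For the lower bounds we use the theorem of Kesten (1973) and Goldie (1991). Suppose that $A>0$ has a density, $EA^{1/2}=1$ and $E(A^{1/2}\log^+A)<\infty$. Then the solution of $H=_d1+AH$, with $A$ and $H$ independent, satisfies $P(H>x)\sim C_0x^{-1/2}$ for some $C_0>0$. This applies to $h_t^0$, whose law does not depend on $q$. It also gives the tail of $\eta_t^2h_t^0=_d(h_t^0-1)/\alpha_q$.

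Choose $K$ with $P(h_t\le K)\ge1/2$ for all large $q$. For fixed $\gamma\in(0,3)$, (A.10) gives
$$
P(U_i>q^{-\gamma})\ge P(Y_i^0>2Kq^{-\gamma})P(h_t^-\le K)-P(h_t^+>K)\gtrsim q^{-3/2+\gamma/2}.
$$
Markov's inequality gives $P(U_i>q^{-\gamma}/2)\lesssim q^{-3/2+\gamma/2}$. Consequently, for $\gamma<1$ and large $q$, both events
$$
\{U_i>q^{-\gamma}\}\quad\text{and}\quad\{q^{-2\gamma}<U_i\le q^{-\gamma}/2\}
$$
have probability at least $q^{-3/2}$. Hence $m_{i2}\ge q^{-3/2-2\gamma}$. With $\bar U_i$ an independent copy of $U_i$,
$$
m_{i1}m_{i3}-m_{i2}^2=\tfrac12E\{U_i\bar U_i(U_i-\bar U_i)^2\}\ge q^{-3-5\gamma}/4.
$$
Since $\gamma$ is arbitrary and $m_{i2}\le m_{i1}$, this completes the proof of (A.9).

We record two further consequences. First, $E(\sum_iY_i)^r\le Cq^{1-3r}$ implies
$$
\sum_iU_i=O_p(q^{-1+\gamma})\quad\text{for every }\gamma>0. \tag{A.11}
$$
Second, (A.10) gives $B\to_d(1,1/h_t^0)'$. The law of $h_t^0$ has no atoms, so $\Omega_B=E(BB')$ has a nonsingular limit.

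*Step 2: the projected leverage.* Normalize the Gram matrix of $(B',U_1,\dots,U_{q-1})'$ by the block diagonal matrix $\operatorname{diag}(\Omega_B,m_{12},\dots,m_{q-1,2})$. By (A.9), the off-diagonal row sums within the $U$ block are $\lesssim q^{-1/2}$, and the block between $B$ and $U$ has Frobenius norm $\lesssim q^{-1/4}$. The normalized matrix therefore differs from the identity by $\lesssim q^{-1/4}$ in operator norm. Thus
$$
|k-k_0|\lesssim q^{-1/4}k_0,\qquad k_0=B'\Omega_B^{-1}B+\sum_iU_i^2/m_{i2}.
$$
With (A.9) and (A.11), this yields
$$
\|k\|_\infty\lesssim q^{3/2},\qquad k=O_p(1),\qquad\big|E(U_ik)-m_{i3}/m_{i2}\big|\lesssim q^{-1/4}. \tag{A.12}
$$
The $q+1$ Gaussian coefficients of $\xi$ in this basis have variances $\lesssim q^{3/2}$. The basis functions are non-negative and sum to at most two. Hence
$$
\|\xi\|_\infty=O_p(q^{3/4+\gamma})\quad\text{for every }\gamma>0. \tag{A.13}
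$$

For a bounded function $f$ of $Z$, write $\Pi f=b'B+\sum_is_iU_i$ and $\bar s=\max_i|s_i|$. The normal equations and (A.9) give, uniformly in $f$,
$$
|b|\lesssim\|f\|_1+q^{-1/2}\bar s,\qquad\Big|s_i-\frac{E(U_if)}{m_{i2}}\Big|\lesssim|b|+q^{-1/2}\bar s. \tag{A.14}
$$
Since $|E(U_if)|/m_{i2}\lesssim\|f\|_\infty$, absorbing the terms in $q^{-1/2}\bar s$ gives $|b|+\bar s\lesssim\|f\|_\infty$. Thus the norm $\kappa$ of $\Pi$ on $L^\infty$ satisfies $\kappa\lesssim1$. By self-adjointness, its norm on $L^1$ is also $\kappa$.

Now take $f=k$. Then $\bar s\lesssim q^{3/2}$, and $|b|\lesssim q$ because $\|k\|_1=q+1$. By (A.9), (A.12) and (A.14),
$$
\Big|s_im_{i1}-\frac{m_{i1}m_{i3}}{m_{i2}^2}\Big|\lesssim q^{-1/4}.
$$
Since $E\Pi k=Ek=q+1$, the last bound in (A.9) gives
$$
-b'EB=\sum_{i<q}(s_im_{i1}-1)-2\gtrsim q.
$$
Therefore $|b|\gtrsim q$. The second entry of $B$ has an atomless limit law. Taking convergent subsequences of $b/|b|$ shows that $|b'B|/|b|$ is bounded away from zero in probability. Also $\sum_is_iU_i=O_p(q^{1/2+\gamma})$ by (A.11). We conclude that
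$$
P(|\Pi k|>q^{1-\gamma})\to1\quad\text{for every }\gamma>0. \tag{A.15}
$$

*Step 3: the forecast error.* Let $c=\bar c$ or $c=\bar c/\sqrt2$, and write $\phi=\phi_c$. By (A.13) and $\kappa\lesssim1$, Lemma A.1(iii) applies with probability tending to one. It gives
$$
2c\phi=\Pi k+(2c\xi-\xi^2)+\Pi(\xi^2-k)+(\Pi-I)(\phi^2-\xi^2). \tag{A.16}
$$
Since $k=O_p(1)$, we have $\xi=O_p(1)$. The second term is therefore $O_p(q^{7/8})$.

For the third term, put $\mathcal K(z,y)=z'\Omega^{-1}y$, and let $Z_{(1)},Z_{(2)}$ be independent copies of $Z$. Given $Z=z$, this term has mean zero and variance
$$
2E\{\mathcal K(z,Z_{(1)})\mathcal K(z,Z_{(2)})\mathcal K(Z_{(1)},Z_{(2)})^2\}
\le2E\{\mathcal K(z,Z_{(1)})^2k(Z_{(1)})\}\le2\|k\|_\infty k(z).
$$
It is thus $O_p(q^{3/4+\gamma})$ for every $\gamma>0$.

For the last term, (A.2) gives
$$
\|\phi-\xi\|_2\le\|\phi^2\|_2/(2c)\le\|\xi\|_\infty\|\phi\|_2/c.
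$$
As $\|\xi\|_2^2=|N|^2=O_p(q)$, it follows that $\|\phi^2-\xi^2\|_1=O_p(q^{7/8+\gamma})$. By the $L^1$ bound on $\Pi$ and Markov's inequality, the last term in (A.16) is $O_p(q^{7/8+\gamma})$ for every $\gamma>0$.

Hence $2c\phi=\Pi k+O_p(q^{29/32})$. By (A.15), $\operatorname{sgn}(\Pi k)\phi>q^{1/16}$ with probability tending to one. This proves (A.8) with $l=\Pi k$. ∎
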